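# The Worst-Case Precision Needed to Compute Channel Capacity with a Vector Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beretta, Chiarot, Cinà and Pelillo proposed computing the capacity $C$ of a discrete memoryless channel with an analog circuit that follows a continuous-time version of the Blahut–Arimoto algorithm. They left the effect of noise unanalyzed. This paper determines, up to absolute constant factors, how many digits of precision such a device needs. We consider channels with $n\ge5$ inputs, the uniform initialization, accuracies $\varepsilon$ below an absolute constant, and worst-case additive disturbances of size $\eta$. For the mutual information to reach $C-\varepsilon$ at some time, the necessary and sufficient order of $\ln(1/\eta)$ is
$$Q=\frac{(\ln n)^2}{\varepsilon\ln(n/\varepsilon)} .$$
For it to stay there asymptotically, the order is $n+Q$. The same laws hold for the Blahut–Arimoto algorithm. The first lower bound uses only a constant offset in the integrators, or underflow to zero. The second uses a time-varying disturbance, tailored to the channel and exponentially small in $n$, which drives the mutual information from a capacity of $(1-o(1))\ln n$ to less than $\ln5$. Finally, adding a small bias to the flow reduces the required precision to $O(\ln(n/\varepsilon))$ digits.

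**Index Terms.** Analog computation, Blahut–Arimoto algorithm, capacity, discrete memoryless channel, finite precision, lower bounds, vector flow.

## I. Introduction

The capacity of a discrete memoryless channel (DMC) rarely has a closed form, and it is usually computed with the algorithm of Arimoto [1] and Blahut [2] (BAA). In exact arithmetic, about $(\ln n)/\varepsilon$ iterations from the uniform distribution give the capacity of any channel with $n$ inputs to within $\varepsilon$.

Later work has accelerated the BAA [3], [4], studied its asymptotic speed [5], and shown that optimal input distributions cannot in general be computed by a Turing machine [6]. Beretta, Chiarot, Cinà and Pelillo [7] took another route, developed further in [8]. They showed that the BAA discretizes a vector flow on the simplex whose interior trajectories converge to optimal input distributions, and they designed two analog circuits that follow this flow. They also pointed out that their theory does not cover the noise of a real circuit. As a precaution, their second circuit clips negative signals and renormalizes the others.

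This paper determines how far their convergence theorem extends to disturbed dynamics. Since the exact flow is accurate after time $(\ln n)/\varepsilon$, one might expect it to tolerate disturbances that are polynomially small in $\varepsilon/n$. We construct two families of channels on which this fails, for different reasons.

- In the first family, an input that is needed at the optimum passes through extremely small probabilities. A tiny offset removes it for good. Already with five inputs, accuracy $\varepsilon$ requires order $1/(\varepsilon\ln(1/\varepsilon))$ digits.
- In the second family, the optimum is joined to a very poor distribution by a path on which the vector field is exponentially small in $n$. A suitably chosen disturbance moves the state down this path, and almost all of the capacity is lost.

We then prove matching upper bounds on the precision. For worst-case additive disturbances and the uniform initialization, these two obstructions therefore determine the order of the number of digits required. This holds for the flow and for the BAA, and the upper bounds do not depend on the output alphabet.

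The closest earlier results are of two kinds. The theory of chain recurrence [9], [10] shows qualitatively that small disturbances cannot push a system far against a Lyapunov function with finitely many critical values. Theorem 3 is a quantitative version of that argument, and Theorem 5 shows that its exponential dependence on $n$ is unavoidable. More recently, exponential sensitivity of mirror descent to its initialization was established in [11]. The question here concerns a permanent loss in the objective value, and the objective must be a mutual information. We know of no earlier lower bounds of this kind for the flow or the BAA.

Several ingredients are borrowed. The potential in Theorem 2 is a truncation of Arimoto's [1]. The second construction is written in the variables of the geometric-programming dual of capacity [12], and its nested structure is inspired by the Klee–Minty cube [13]. The bias of Section V-C is the mutation term of the selection–mutation equation [14]. A similar probability floor is used as a safeguard in [15].

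Section II fixes the notation, and Section III states the problem and the main theorem. Section IV proves that small enough disturbances are tolerated. Section V gives the two constructions and their consequences for the circuits. Sections VI and VII discuss the scope of the results. Two technical lemmas are proved in Appendix A.

## II. Notations

Information is measured in nats. We write $\Delta_n$ for the standard simplex, $u$ for its barycenter, and $e_j$ for a point mass. The symbol $\|\cdot\|$ denotes the $L^1$-norm. Entropy, binary entropy and relative entropy are denoted by $H$, $h$ and $\mathrm{KL}$. For $z\in\Delta_n$ and a set $S$ of positive mass, $z|_S$ is $z$ conditioned on $S$.

For $n\ge3$ and $0<\varepsilon\le1$ we set
$$\Lambda=\frac{\ln(n/\varepsilon)}{\ln n},\qquad Q=Q(n,\varepsilon)=\frac{\ln n}{\varepsilon\Lambda}.$$
Since $1\le\Lambda\le1+\ln(1/\varepsilon)$, we have $\varepsilon\Lambda\le1$ and $\varepsilon\Lambda^2\le4/e$. Hence
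$$1\le\ln n\le Q,\qquad \ln(n/\varepsilon)\le\tfrac32Q. \tag{1}$$
In particular, $Q\to\infty$ as $\varepsilon\to0$, uniformly in $n$.

## III. Problem formulation

A DMC with $n$ inputs is a finite stochastic matrix $P$ with rows $P_1,\dots,P_n$. For $z\in\Delta_n$ put
$$D_i(z)=\mathrm{KL}(P_i\|zP),\qquad I(z)=\sum_i z_iD_i(z),\qquad V(z)=\sum_i z_i\big(D_i(z)-I(z)\big)^2 .$$
Terms with $z_i=0$ are always taken to be zero. The capacity is $C=\max I\le\ln n$.

We use three standard facts [16]. First, $0\le D_i(z)\le\ln(1/z_i)$. Second, every $p\in\Delta_n$ and every output distribution $q$ satisfy
$$\sum_i p_i\,\mathrm{KL}(P_i\|q)=I(p)+\mathrm{KL}(pP\|q). \tag{2}$$
Third, $z$ is optimal if and only if $D_i(z)$ is constant on the support of $z$ and no larger elsewhere. This is the KKT condition, and the constant is then $C$.

The flow of [7] is $\dot z=F(z)$ and the BAA is $z\mapsto\Phi(z)$, where
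$$F_i(z)=z_i\big(D_i(z)-I(z)\big),\qquad \Phi_i(z)=z_ie^{D_i(z)-J(z)},\qquad J(z)=\ln\sum_i z_ie^{D_i(z)} .$$
Along every exact trajectory of either dynamics started in the interior of $\Delta_n$, the mutual information tends to $C$ [1], [7].

We also need the ascent property
$$I(\Phi(z))\ \ge\ J(z)\ \ge\ I(z)+\ln\Big(1+\frac{V(z)}{2n}\Big). \tag{3}$$
For the first inequality, let $p=\Phi(z)$. By (2) and data processing, $I(p)\ge\sum_ip_iD_i(z)-\mathrm{KL}(p\|z)=J(z)$. The second follows from $e^x\ge1+x+x^2/(2n)$ for $x\ge-\ln n$.

An **$\eta$-trajectory of the flow** is a Lipschitz curve $z\colon[0,\infty)\to\Delta_n$ such that
$$\|\dot z(t)-F(z(t))\|\le\eta\quad\text{for almost every }t .$$
An **$\eta$-trajectory of the BAA** is a sequence in $\Delta_n$ such that
$$\|z(t+1)-\Phi(z(t))\|\le\eta\quad\text{for }t=0,1,2,\dots$$
Section V-C relates the first notion to the circuit with clipping and normalization.

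Fix one of the two dynamics. Let $\eta_{\rm reach}(n,\varepsilon)$ be the supremum of those $\eta\in(0,1]$ for which every $\eta$-trajectory started at $u$, on every DMC with $n$ inputs, satisfies
$$\sup_t I(z(t))\ge C-\varepsilon .$$
Define $\eta_{\rm hold}(n,\varepsilon)$ in the same way, with $\liminf_{t\to\infty}$ in place of $\sup_t$. The first tolerance is the relevant one if the largest reading is recorded. The second is relevant if the device is left running and read at an arbitrary late time.

**Theorem 1 (Required precision).** *There are absolute constants $\varepsilon_0,c,c'>0$ such that, for both dynamics, all $n\ge5$ and all $0<\varepsilon\le\varepsilon_0$,*
$$cQ\le\ln\frac1{\eta_{\rm reach}(n,\varepsilon)}\le c'Q,\qquad c(n+Q)\le\ln\frac1{\eta_{\rm hold}(n,\varepsilon)}\le c'(n+Q).$$

The proof combines Theorems 2–5 and is completed at the end of Section V-B.

## IV. Tolerated disturbances

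The field $F$ need not be Lipschitz at the boundary of $\Delta_n$. We use instead Lemma 1 of Appendix A, which gives, for every channel,
$$|I(z)-I(y)|\le4\sqrt{n\|z-y\|},\qquad \|F(z)-F(y)\|\le10\sqrt{n\|z-y\|}. \tag{4}$$

### A. Reaching the capacity

A disturbance can control any coordinate that is smaller than itself. The next proof gives up on all very small coordinates, and shows that they carry little mass in an optimal distribution.

**Theorem 2 (Reaching).** *Let $n\ge3$, $0<\varepsilon\le1$ and $\eta\le e^{-42Q}$. For both dynamics, every $\eta$-trajectory started at $u$ satisfies $I(z(t))\ge C-\varepsilon$ at some time $t\le1+4(\ln n)/\varepsilon$.*

*Proof.* Put $\theta=e^{-32Q}$. By (1), $\theta<1/n$ and $\eta\le\theta\varepsilon^2/(1024n)$. Fix an optimal $z^*$ and define
$$U(t)=\sum_iz_i^*\ln\max\{z_i(t),\theta\}.$$
Then $U(0)=-\ln n$ and $U\le0$. Let $T=\lfloor4(\ln n)/\varepsilon\rfloor+1$, and suppose that $I(z(t))<C-\varepsilon$ for all $t\le T$.

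Consider a time $t<T$ at which $U(t)\ge-2\ln n$. Let $S=\{i:z_i(t)>\theta\}$, and let $\alpha$ be the $z^*$-mass outside $S$. Since $U\le\alpha\ln\theta$,
$$\alpha\le\frac{2\ln n}{32Q}=\frac{\varepsilon\Lambda}{16}\le\frac1{16}.$$
Lemma 2 of Appendix A gives $I(z^*|_S)\ge C-\varepsilon/2$. By (2),
$$\sum_{i\in S}z_i^*D_i(z(t))\ge(1-\alpha)(C-\varepsilon/2).$$
For the flow it follows that, at almost every such time,
$$\dot U=\sum_{i\in S}z_i^*\frac{\dot z_i}{z_i}\ge\frac{15}{16}\cdot\frac\varepsilon2-\frac\eta\theta\ge\frac\varepsilon4 .$$

For the BAA, (3) and (4) give
$$J(z(t))\le I(z(t+1))+4\sqrt{n\eta}<C-\tfrac78\varepsilon .$$
If $i\in S$, then $\Phi_i(z(t))\ge\theta/n$, so $\ln z_i(t+1)\ge\ln\Phi_i(z(t))-2n\eta/\theta$. The terms of $U$ with $i\notin S$ cannot decrease. Therefore
$$U(t+1)-U(t)\ge\frac{15}{16}\cdot\frac{3\varepsilon}8-\frac{2n\eta}\theta\ge\frac\varepsilon4 .$$

In both cases $U$ stays at least $-\ln n$ up to time $T$, and $U(T)\ge-\ln n+T\varepsilon/4>0$. This is a contradiction. ∎

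### B. Holding the capacity

For a nonempty set $S$ of inputs, let $C_S$ be the capacity of the channel restricted to $S$. There are fewer than $2^n$ such numbers. A gap between them acts as a barrier that a small disturbance cannot cross downward.

**Theorem 3 (No large descent).** *There is an absolute constant $A$ with the following property. Let $n\ge3$, $0<\varepsilon\le1$ and $0<\eta\le(\varepsilon2^{-n})^A$. For both dynamics, every $\eta$-trajectory satisfies $I(z(t))\ge I(z(t_0))-\varepsilon$ whenever $t\ge t_0$.*

*Proof.* Put $\gamma=\varepsilon2^{-n}/6$. The interval $[I(z(t_0))-\varepsilon,\,I(z(t_0))]$ contains an interval $(b-3\gamma,b+3\gamma)$ that contains no $C_S$. We claim that
$$|I(y)-b|\le2\gamma\quad\Longrightarrow\quad V(y)\ge V_0:=\frac{\gamma^4}{64n^2}. \tag{5}$$

Let $S=\{i:y_i\ge\gamma^2/(64n^2)\}$. Then $\|y-y|_S\|\le\gamma^2/(32n)$, and (4) gives $C_S\ge I(y|_S)>I(y)-\gamma$. By the choice of $b$, this forces $C_S\ge I(y)+\gamma$. By (2), some $i\in S$ has $D_i(y)\ge C_S$. That term of $V(y)$ alone proves (5).

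If $A$ is large enough, the assumption on $\eta$ implies
$$4\sqrt{2n\eta}\le\min\Big\{\gamma,\ \ln\Big(1+\frac{V_0}{2n}\Big)\Big\},\qquad\big(\eta+10\sqrt{2n\eta}\big)\ln\frac n\eta<V_0 .$$

For the BAA, (3) and (4) show that one step lowers $I$ by at most $\gamma$. By (5), it does not lower $I$ at all when $b\le I\le b+2\gamma$. Hence $I(z(t))\ge b$ for all $t\ge t_0$.

For the flow, let $y(t)=(1-\eta)z(t)+\eta u$. Then $\|y-z\|\le2\eta$ and $0\le D_i(y)\le\ln(n/\eta)$. The function $I(y(t))$ is Lipschitz. Since $\sum_iF_i(y)D_i(y)=V(y)$, we have almost everywhere
$$\frac1{1-\eta}\frac{d}{dt}I(y)=\sum_i\dot z_iD_i(y)\ge V(y)-\big(\eta+10\sqrt{2n\eta}\big)\ln\frac n\eta .$$
By (5), this is positive when $|I(y)-b|\le2\gamma$. As $I(y(t_0))\ge b+2\gamma$, the value $I(y(t))$ stays above $b$. Thus $I(z(t))\ge b-\gamma$, which suffices. ∎

## V. Channels that attain the bounds

### A. Losing an input too early

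**Theorem 4 (Premature extinction).** *There are absolute constants $\varepsilon_0,c_0>0$ with the following property. For all $n\ge5$ and $0<\varepsilon\le\varepsilon_0$ there is a DMC with $n$ inputs such that, for every $\eta\in[e^{-c_0Q},1]$, each of the two dynamics has an $\eta$-trajectory started at $u$ with*
$$I(z(t))\le C-1.2\,\varepsilon\quad\text{for all }t. \tag{6}$$
*If $e^{-c_0Q}\le\vartheta\le1/(4n)$, then (6) also holds for the BAA started at $u$ whose only error is to set entries below $\vartheta$ to zero and renormalize.*

*Proof.* **The channel.** Assume $\varepsilon\le1/1600$, and set
$$a=40\varepsilon,\qquad R=\big\lfloor\min\{\sqrt n,1/a\}\big\rfloor\ge2,\qquad M=\lceil n/R\rceil-2\ge\max\{1,\sqrt n-2\}.$$
An output consists of a label in $\{1,\dots,R\}$ and a bit. There are three classes of inputs.

- For each label, one *plain* input emits that label and the bit $0$.
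- For each label, $M$ *decoys* emit that label and a Bernoulli$(a)$ bit.
- The remaining inputs are *victims*. They emit a uniform label and an independent Bernoulli$(\beta)$ bit. Their number lies between $1$ and $R$.

To choose $\beta$, put $\sigma_0=-h(a)/a$ and $\sigma_1=\sigma_0+1/10$. The bounds $-a/(1-a)\le\ln(1-a)\le-a$ give
$$\ln a-1\le\sigma_0\le\ln a-1+a. \tag{7}$$
The function $-(h(\beta)+\ln R)/\beta$ is below $\sigma_1$ at $\beta=a$ and above it at $\beta=1$. Choose $\beta\in(a,1)$ at which it equals $\sigma_1$.

We have $|\sigma_1|\le\ln(1/\varepsilon)$ and $\ln R\ge\frac14\min\{\ln n,\ln(1/\varepsilon)\}$. Hence $\beta\ge(\ln R)/|\sigma_1|\ge1/(4\Lambda)$. Also, $\ln(M/0.9)$ is at least a positive absolute constant times $\ln n$. For some absolute $c_0>0$, therefore,
$$\frac{\beta}{2a}\ln\frac M{0.9}\ge2c_0Q. \tag{8}$$
By (1), we may choose $\varepsilon_0$ so small that $e^{c_0Q}>3Q$.

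**The objective.** All trajectories below are uniform within each class. Let $x,y,v$ be the total masses of the plain inputs, the decoys and the victims. The output bit equals $1$ with probability $s=ay+\beta v$. With $\sigma=\ln\frac s{1-s}$, a direct computation gives
$$D_{\rm plain}=\ln R+\ln(1+e^\sigma),\quad D_{\rm decoy}=D_{\rm plain}-a(\sigma-\sigma_0),\quad D_{\rm victim}=D_{\rm plain}-\beta(\sigma-\sigma_1). \tag{9}$$

Since $e^{\sigma_1}<a<\beta$, there is a distribution with $y=0$ and $\sigma=\sigma_1$. It satisfies the KKT condition, so $C=\ln R+\ln(1+e^{\sigma_1})$. Applying (2) with its output distribution gives
$$I(z)\le C-ay/10=C-4\varepsilon y. \tag{10}$$
Applying (2) with the output distribution for which $\sigma=\sigma_0$, and using (7), gives
$$v=0\quad\Longrightarrow\quad C-I(z)\ge\int_{\sigma_0}^{\sigma_1}\frac{e^\sigma\,d\sigma}{1+e^\sigma}\ge\frac{a}{10(e+a)}>1.2\,\varepsilon. \tag{11}$$

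**The first phase.** Initially $y/x=M$ and $v/x\le1$. Call *first phase* the initial period during which $y\ge0.9x$ and $v>0$. In this phase $s\ge a(1-x)\ge9a/19$, so $\sigma\ge\ln a-3/4$. By (7),
$$\sigma-\sigma_1\ge\tfrac1{10},\qquad \tfrac15\le\sigma-\sigma_0\le2(\sigma-\sigma_1). \tag{12}$$

Along the trajectories below, (9) and (12) imply that $y/x$ and $v/x$ both decrease during the first phase. Thus $v\le x$ and $y\ge9/29$, and (10) gives (6) during this phase. By (11), it remains to remove the victims no later than its end.

**The BAA.** Follow the exact iteration and let $E(t)=\beta\sum_{k<t}(\sigma(k)-\sigma_1)$. By (9) and (12), there is a first time $T$ at which $y<0.9x$, and
$$\ln0.9>\ln\frac{y(T)}{x(T)}\ge\ln M-\frac{2a}\beta E(T),\qquad v(T)\le\frac{v(T)}{x(T)}\le e^{-E(T)} .$$
By (8), $v(T)\le e^{-2c_0Q}$. Deleting the victims at time $T$ and renormalizing is an error of size $2v(T)\le\eta$. Continuing exactly gives (6).

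Before time $T$, every plain input has mass at least $1/n$, because $x$ increases, and every decoy has mass above $1/(4n)$. The rule with threshold $\vartheta$ therefore changes nothing until it deletes the victims, and it does so by time $T$. This proves the last assertion.

**The flow.** Let $\omega$ be the uniform distribution on the victims. As long as $v>0$, follow
$$\dot z=F(z)-\tfrac\eta2(\omega-z), \tag{13}$$
and afterwards follow the exact flow on the face $v=0$. This is an $\eta$-trajectory.

Put $E(t)=\beta\int_0^t(\sigma-\sigma_1)$ and $r=v/x$. During the first phase,
$$\frac d{dt}\ln\frac yx=-a(\sigma-\sigma_0),\qquad\dot r\le-\dot E\,r-\frac\eta2 .$$
The phase has finite length by (12). If it ended with $y=0.9x$, then (8) and (12) would give $E\ge2c_0Q$ at that time.

On the other hand, $s\le a+10/29<1/2$ throughout the phase. Hence $\sigma<0$ and $\dot E\le h(\beta)+\ln R\le\ln n$. It follows that
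$$\frac d{dt}\big(re^E\big)\le-\frac\eta2e^E\le-\frac{\eta}{2\ln n}\frac d{dt}e^E .$$
Integrating, and using $r(0)\le1$ and $r\ge0$, we obtain
$$e^E\le1+\frac{2\ln n}\eta\le3Qe^{c_0Q}<e^{2c_0Q}.$$
So the phase ends with $v=0$, and (6) follows. ∎

### B. Descending from the optimum

The second construction works like a chain of ratchet jacks. Each output probability can be lowered in small steps by moving a rarer output back and forth. The disturbance only has to overcome the resistance of the rarest output.

**Theorem 5 (Descent).** *For every $n\ge480$ there is a DMC with $n$ inputs and capacity $C\ge\ln n-\ln\ln n-O(1)$ with the following property. Let $\eta=4e^{-\lfloor n/160\rfloor}$. From every interior starting point, each of the two dynamics has an $\eta$-trajectory that passes through an optimal input distribution and, after a finite time, rests at a stationary point with $I<\ln5$.*

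*Proof.* **Bonuses.** A *type* is a probability vector $P$ together with a *bonus* $\kappa\in[0,\ln4]$. Choose a distribution $\pi$ on $\mathbb Z_4$ with $H(\pi)=\ln4-\kappa$. We realize the type by four inputs, whose rows are the products of $P$ with the four cyclic shifts of $\pi$.

Suppose that the mass of every type is divided equally among its four inputs. Then the $\mathbb Z_4$-component of the output is uniform and independent of the first component. If $q$ is the law of the first component, every input of the type has
$$D_i=\kappa+\mathrm{KL}(P\|q). \tag{14}$$
From now on, "output" refers to the first component.

**The channel.** Put
$$d=\lfloor n/160\rfloor,\qquad L=\lfloor\ln d\rfloor,\qquad K=\lfloor e^L/L\rfloor .$$
The outputs are a *reservoir* $0$, *levers* $1,\dots,d$, and $K$ *loads*. Lever $j$ has a coordinate $\xi_j\in[j,j+1]$, and each load has a coordinate in $[0,L]$. These ranges define a box. For $\xi$ in the box, set
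$$\mu_0=3,\qquad\mu_j=e^{-\xi_j}\ \ (j\ne0),\qquad q=\mu/\|\mu\| .$$

The *driver* of lever $j<d$ is lever $j+1$, and the driver of every load is lever $1$. To each output $j$ with a driver $j'$ we attach the following pairs $(p,\ell)$:

- *pawls*, with $p=e_j$ and $\ell\in\frac18\mathbb Z$;
- *links*, with $p=\frac19(8e_j+e_{j'})$ and $\ell\in\frac19\mathbb Z$.

A pair is *tight* at $\xi$ if $\langle p,\xi\rangle=\ell$. We keep only the pairs that are tight somewhere in the box. To lever $d$ we attach the single pair $(e_d,d)$, called the *handle*.

Each pair defines the type
$$P=\frac{p+\ell e_0}{1+\ell},\qquad\kappa=H(P)+\frac{\ell(\ln3-1)}{1+\ell}.$$
Here $0\le\kappa\le2\ln3-1<\ln4$, since $P$ has at most three nonzero entries. We add a reservoir type, with $P=e_0$ and $\kappa=\ln3$. By (14), at the output distribution $q$ we have
$$D_{\rm reservoir}=\ln\|\mu\|,\qquad D_{(p,\ell)}=\ln\|\mu\|+\frac{\langle p,\xi\rangle-\ell}{1+\ell}. \tag{15}$$

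Each lever $j<d$ has $19$ types, and each load has $16L+3\le19L$. There are thus at most $76(d+KL)\le152d\le n$ inputs. We repeat a row to obtain exactly $n$.

**Almost stationary distributions.** A *configuration* consists of a point $\xi$ of the box and a selected pair $(p_j,\ell_j)$ attached to each output $j\ne0$, subject to two conditions:

1. Every selected pair, except possibly the handle, is tight.
2. All loads but at most one select a pawl and have coordinate $0$ or $L$.

We show that every configuration determines an input distribution with output law $q$. Solve the triangular system
$$\sum_{j\ne0}\lambda_jp_j=(\mu_j)_{j\ne0},$$
treating first the loads and then the levers $1,\dots,d$. Lever $j$ receives mass from at most one link attached to an earlier output. Inductively, this mass is at most $e^{-(j-1)}/8<e^{-(j+1)}\le\mu_j$. Hence every $\lambda_j$ is nonnegative, and $\lambda_d\le e^{-d}$.

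Give the selected type at $j$ the weight $(1+\ell_j)\lambda_j$. Together, these types send to the reservoir the mass
$$\sum_j\ell_j\lambda_j\le\sum_j\lambda_j\langle p_j,\xi\rangle=\sum_{j\ne0}\xi_je^{-\xi_j}\le\sum_{j\ge1}je^{-j}+KLe^{-L}+e^{-1}<3 .$$
Give the reservoir type the weight that brings this mass up to $3$, and divide all weights by $\|\mu\|$. The resulting input distribution $z$ has output law $q$.

By (15), all inputs in the support of $z$ have the same divergence, except those of the handle. The handle has total mass $m\le(1+d)e^{-d}/3$, and its divergence exceeds the others by some $g\in[0,1/(1+d)]$. Therefore
$$\|F(z)\|\le2mg\le\frac\eta2,\qquad\|\Phi(z)-z\|\le2m(e^g-1)\le\frac\eta2. \tag{16}$$

For a fixed selection, $z$ depends smoothly on $\xi$. Two configurations with the same $\xi$ have the same output law, so (16) also holds on the segment between their input distributions. We may thus move $\xi$, and change the selection at finitely many points, along a piecewise smooth path in $\Delta_n$ on which (16) holds.

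**The path.** Say that lever $j$ is *at rest* when $\xi_j=j$. By downward induction on $j$, we construct a polygonal path $\Gamma_j$ in the coordinates $(\xi_j,\dots,\xi_d)$. It starts with these levers at rest, stays in their ranges, and ends with $\xi_j=j+1$ and the others at rest. On each of its segments, each of the levers $j,\dots,d-1$ has a fixed tight pair.

For $j=d$, take the segment from $d$ to $d+1$. Given $\Gamma_{j+1}$, the following *stroke* moves $\xi_j$ from $r/8$ to $(r+1)/8$, for an integer $r$ with $8j\le r<8j+8$.

1. Keep $\xi_j=r/8$, so that a pawl is tight, and traverse $\Gamma_{j+1}$.
2. Keep $8\xi_j+\xi_{j+1}=r+j+2$, so that a link is tight, and traverse $\Gamma_{j+1}$ backward.

During the stroke $\xi_j$ stays in $[r/8,(r+1)/8]$, and afterwards the later levers are at rest again. Eight strokes form $\Gamma_j$. In the same way, $8L$ strokes built from $\Gamma_1$ move a load from $0$ to $L$. We move the $K$ loads one after another.

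The path starts at the lowest corner $\xi^0$ of the box. Every pair is tight somewhere in the box and has $p\ge0$, so $\langle p,\xi^0\rangle\le\ell$. The handle is tight at $\xi^0$. By (15) and the KKT condition, the initial distribution $z^0$ is optimal, and
$$C\ge\ln K\ge\ln n-\ln\ln n-O(1).$$
At the end of the path the handle is tight again. The final distribution is therefore stationary for both dynamics, and
$$I=\ln\|\mu\|\le\ln\Big(3+\frac1{e-1}+Ke^{-L}\Big)<\ln5 .$$

**The trajectory.** From an interior point, the exact dynamics comes arbitrarily close to the set of optimal distributions. The BAA can then enter this set with one error of size at most $\eta$. For the flow, (4) provides a short segment to the set on which $\|F\|\le\eta/2$.

The optimal set is convex and consists of stationary points, so we can continue inside it to $z^0$ and then follow the path above. Traverse these curves with speed $\eta/2$ for the flow, or in steps of length at most $\eta/2$ for the BAA. By (16), this gives an $\eta$-trajectory. ∎

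*Proof of Theorem 1.* Theorems 2 and 4 give the bounds on $\eta_{\rm reach}$. Theorems 2 and 3, applied with $\varepsilon/2$, together with (1), give $\ln(1/\eta_{\rm hold})=O(n+Q)$.

Conversely, $\eta_{\rm hold}\le\eta_{\rm reach}$, so $\ln(1/\eta_{\rm hold})\ge c_0Q$. For $n$ above an absolute constant, Theorem 5 gives $\ln(1/\eta_{\rm hold})\ge n/200$. For the remaining $n$ we have $n=O(Q)$, because $Q\ge1$. ∎

### C. Analog implementation

The first circuit of [7] has no normalizing module. It integrates
$$\dot z_i=z_i\big(\partial_iI(z)-m(z)\big),\qquad m(z)=\sum_kz_k\,\partial_kI(z),\qquad\partial_iI(z)=\sum_jP_{ij}\ln\frac{P_{ij}}{(zP)_j}-1,$$
and reports $m(z)+1$, which equals $I(z)$ on the simplex. On channels with capacity below one nat, this circuit tolerates no error in the total mass.

**Proposition 1 (Circuit without normalization).** *Let $C<1$, and start this circuit at a positive vector whose coordinates sum to $s_0$. If $s_0>1$, the solution blows up in finite time. If $s_0<1$, the reported value tends to $1$.*

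*Proof.* Write $z=sy$ with $y\in\Delta_n$. Substitution gives
$$\dot y=F(y),\qquad m=s\big(I(y)-1-\ln s\big),\qquad\dot s=(1-s)m .$$
If $s_0>1$, then $\dot s\ge(1-C)s(s-1)$, which forces blow-up. If $s_0<1$, then $s\le\max\{s_0,e^{C-1}\}<1$ at all times, and
$$\frac d{dt}\ln s=(1-s)\big(I(y)-1-\ln s\big).$$
Since $I(y)\to C$, we get $\ln s\to C-1$ and $m\to0$. ∎

We model the second circuit of [7] as follows. The integrators hold a vector $\zeta$ and obey $\dot\zeta=F(z)+w$, where $w$ is the disturbance and $z=\zeta^+/\|\zeta^+\|$ is the clipped and normalized signal. After the time change $dt/\|\zeta^+\|$, this becomes
$$\dot z=F(z)+w'-z\sum_iw_i',\qquad w_i'=w_i\mathbf 1_{\{\zeta_i>0\}} .$$
Thus $z$ obeys the inequality defining an $\eta$-trajectory whenever $\|w\|\le\eta/2$. Conversely, every $\eta$-trajectory is realized by $w=\dot z-F(z)$. The trajectory (13) is produced by the constant offset $w=-\frac\eta2\omega$. Both lower bounds therefore apply to the circuit with the normalizing module.

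Both constructions use the fact that the faces of $\Delta_n$ are invariant. A small bias toward $u$ removes this property, and polynomially small disturbances are then tolerated.

**Proposition 2 (Biased flow).** *Let $n\ge5$, $0<\varepsilon\le1$ and $\delta=\varepsilon/n$. Every Lipschitz curve in $\Delta_n$ with $z(0)=u$ and*
$$\|\dot z-F(z)-n\delta^3(u-z)\|\le\delta^8\quad\text{almost everywhere}$$
*satisfies $\liminf_{t\to\infty}I(z(t))\ge C-\varepsilon$.*

*Proof.* When $z_i\le\delta^4$, we have $\dot z_i\ge\delta^3-\delta^4(\ln n+n\delta^3)-\delta^8>0$. Hence $z_i\ge\delta^4$ at all times.

Let $f(z)=I(z)+\delta^3\sum_i\ln z_i$ and $f^*=\max f$. Put $g_i=D_i+\delta^3/z_i$ and $\bar g=\sum_iz_ig_i$. The biased field has components $z_i(g_i-\bar g)$, and $0\le g_i\le3/\delta$. By concavity, $f^*-f\le\max_ig_i-\bar g$. Therefore
$$\dot f\ge\sum_iz_i(g_i-\bar g)^2-3\delta^7\ge\delta^4(f^*-f)^2-3\delta^7,$$
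and $\limsup(f^*-f)\le\sqrt{3\delta^3}\le\varepsilon/5$.

Evaluating $f$ at $(1-\delta)z^*+\delta u$, for an optimal $z^*$, gives
$$f^*\ge(1-\delta)C-n\delta^3\ln(n/\delta)\ge C-\varepsilon/2 .$$
Since $I\ge f$, the claim follows. ∎

## VI. Discussion

The convergence theorem of [7] survives disturbances uniformly over all channels with a given number of inputs, but only if they are exponentially small. For fixed $n\ge5$, the number of digits needed to reach the capacity has order $1/(\varepsilon\ln(1/\varepsilon))$. For fixed small $\varepsilon$, order $\ln n$ digits are needed to reach it and order $n$ to hold it. Recording the largest reading thus reduces the dependence on $n$ exponentially. For the flow, Proposition 2 reduces the whole requirement to $O(\ln(n/\varepsilon))$ digits.

The two lower bounds differ in practical weight. Theorem 4 needs only an offset or an underflow, which are ordinary defects. Theorem 5 needs a disturbance that is adapted to the channel and acts for a very long time. It rules out a stronger worst-case guarantee, and it does not predict typical behavior.

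Both lower bounds concern absolute errors, which can set a coordinate to zero. They make no claim about independent zero-mean noise, or about implementations that store $\ln z_i$. The constants have not been optimized.

## VII. Conclusion

For worst-case additive disturbances and the uniform initialization, we have determined the order of the precision needed by the capacity flow and by the BAA. With $n\ge5$ inputs and small $\varepsilon$, reaching $C-\varepsilon$ takes $\Theta(Q)$ digits and holding it takes $\Theta(n+Q)$. Clipping and normalization remove neither obstruction, whereas a small bias removes both for the flow.

The leading constants in Theorem 1 remain open, as do the cases $n\le4$. It would also be interesting to know whether random noise can produce a descent like that of Theorem 5 with appreciable probability.

## Appendix A. Proofs and computations

**Lemma 1 (Modulus of continuity).** *The inequalities (4) hold for every channel and all $y,z\in\Delta_n$.*

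*Proof.* Let $G_i(z)=z_iD_i(z)$. This function is continuous where $z_i>0$, and $0\le G_i\le z_i\ln(1/z_i)$. It is therefore continuous on $\Delta_n$, and we may assume that $y$ and $z$ are interior points. Discarding outputs that never occur,
$$\partial_lG_i=\mathbf 1_{\{i=l\}}D_l-\sum_jP_{lj}\frac{z_iP_{ij}}{(zP)_j}.$$
Hence
$$\sum_i|\partial_lG_i|\le D_l+1\le\ln(1/z_l)+1\le2/\sqrt{z_l}.$$
Integration along the segment from $y$ to $z$ gives
$$\|G(z)-G(y)\|\le4\sum_l\big|\sqrt{z_l}-\sqrt{y_l}\big|\le4\sqrt{n\|z-y\|}.$$
Now use $I=\sum_iG_i$, $F=G-Iz$ and $\|z-y\|\ln n\le\sqrt{2n\|z-y\|}$. ∎

The next proof uses the standard comparison between $\chi^2$-divergence and relative entropy under a bounded likelihood ratio [17].

**Lemma 2 (Deleting light inputs).** *Let $n\ge3$ and $0<\varepsilon\le1$. If $z^*$ is optimal and has mass $\alpha\le\varepsilon\Lambda/16$ outside $S$, then $I(z^*|_S)\ge C-\varepsilon/2$.*

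*Proof.* Assume $\alpha>0$. Let $q^*$, $q$ and $q'$ be the output distributions of $z^*$, $z^*|_S$ and $z^*|_{S^c}$, so that $q^*=(1-\alpha)q+\alpha q'$. By (2) and the KKT condition,
$$C-I(z^*|_S)=\mathrm{KL}(q\|q^*),\qquad\mathrm{KL}(q'\|q^*)\le C .$$
Since $q\le q^*/(1-\alpha)$, the loss is at most $-\ln(1-\alpha)\le2\alpha$. This settles the case $\Lambda\le4$.

For $\Lambda>4$, let $\varphi(r)=r\ln r-r+1$. The ratio
$$\frac{\varphi(r)}{(r-1)^2}=\int_0^1\frac{(1-t)\,dt}{1+t(r-1)}$$
decreases in $r$, and $q'\le q^*/\alpha$. Therefore
$$\mathrm{KL}(q\|q^*)\le\chi^2(q\|q^*)=\frac{\chi^2(q'\|q^*)}{(1/\alpha-1)^2}\le\frac{\mathrm{KL}(q'\|q^*)}{\varphi(1/\alpha)}\le\frac{\ln n}{\varphi(1/\alpha)}.$$
Finally, $\varphi$ increases on $[1,\infty)$, so
$$\varphi(1/\alpha)\ge\frac{16}{\varepsilon\Lambda}\big((\Lambda-1)\ln n-\ln\Lambda\big)\ge\frac{4\ln n}\varepsilon .$$
The last step uses $\ln n\ge1$ and $\Lambda-1-\ln\Lambda\ge\Lambda/4$ for $\Lambda\ge4$. ∎
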